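# Spectral Sufficiency: Singular Value Clipping Maintains Plasticity in Deep Smooth Networks on Random Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping the singular values of a network's weights prevents loss of plasticity in experiments. The theory that motivates it shows only that ill-conditioned weights slow down a two-layer linear network. We prove a converse for nonlinear networks of any fixed depth. We consider width-$m$ binary classifiers with a smooth activation such as tanh or GELU, an entrywise-clipped head and a fitted output bias. They are trained by gradient descent with clipping after each step. Each task has $n$ fresh inputs from a log-Sobolev distribution of dimension proportional to $m$, where $m\log^3m\ll n\ll m^2/\log^2m$. Starting from *any* weights with clipped spectrum, with high probability, the network attains online accuracy $1-\delta$ over $O(n/\delta^2)$ steps on *every* labelling. The guarantee therefore does not weaken over an unbounded stream of tasks, although the algorithm uses no randomness. The upper limit on $n$ is optimal up to logarithms for classification with a margin. We also treat one input set that is relabelled at random forever, provided that the logits are moderate at the start of a task or the signs of the head are redrawn.

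## 1 Introduction

A network trained on a long sequence of tasks can lose the ability to fit the next one. Many remedies restore part of the random initialization, by resetting layers (Nikishin et al., 2022), adding noise (Ash & Adams, 2020) or replacing units. Dohare et al. (2024) conclude from their experiments that sustained learning needs a random component of this kind.

Kastner, De La Vega & Farahmand (2026) propose a deterministic remedy. Their method, SingularClip, moves the singular values of each weight matrix into an interval $[1/c,c]$ and keeps the singular vectors. They support it with experiments and with a lower bound: an ill-conditioned two-layer linear network can need time logarithmic in its condition number to adapt.

This leaves open whether a good spectrum is *enough*. A layer of width $m$ has $m^2$ weights and only $m$ singular values. Its singular vectors carry the whole history of training, and they might encode some other obstruction to learning.

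We show that, for smooth networks on high-dimensional random inputs, they cannot. Our results concern binary tasks with $m\log^3m\ll n\ll m^2/\log^2m$ samples, at any fixed depth, under the training rule of Section 3.

- **Fresh inputs.** From every network with clipped spectrum, gradient descent fits all but a small fraction of any labelling of a fresh sample, with high probability (Theorem 4.1). The guarantee is thus the same on every task of an infinite stream (Corollary 4.2).
- **Reused inputs.** For random labels, the same holds when the weights depend arbitrarily on the inputs, with a bound that depends on the initial loss (Theorem 4.3). Redrawing the $m$ signs of the head at each task controls that loss (Corollary 4.4).
- **Limits.** These statements fail for upper clipping alone, for ReLU, and for $n\gg m^2\log m$ (Proposition 4.5).

To our knowledge, this is the first proof that a deterministic spectral intervention maintains plasticity in a deep nonlinear network.

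Section 2 explains why standard convergence arguments do not apply. Section 3 describes the setting, Section 4 states the results, and Section 5 explains the mechanism behind them. Section 6 discusses related work. All proofs are in the appendices.

## 2 Obstacles to a Plasticity Guarantee

**No randomness in the weights.** Convergence proofs for deep networks usually start from independent random layers. After many tasks the layers may be aligned in any way, and backpropagated gradients may concentrate on a few neurons.

**More samples than neurons.** When $n\gg m$, the hidden representations of the samples are linearly dependent. A product of smallest singular values then gives no lower bound on the gradient, and the nonlinearity has to be used.

**Clipping can undo a step.** The weights may lie on the boundary of the allowed set, which is not convex. A large gradient does not help if the next clip removes it.

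**Dependence on the data.** The weights depend on the sample after one step. If inputs are reused, they depend on it before the task begins. Since there are more weights than samples, empirical averages need not be close to their expectations.

## 3 Training with SingularClip

Fix a depth $L\ge1$, constants $1\le c\le B$, and an activation $\phi$. The width is $m\ge3$, and the input dimension satisfies $m/B\le d\le Bm$.

**Network.** The parameters are $\theta=(W_1,\dots,W_L,a)$, with $W_1\in\mathbb R^{m\times d}$, $W_l\in\mathbb R^{m\times m}$ for $l\ge2$, and $a\in\mathbb R^m$. The network is
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l),\qquad f_\theta(x)=m^{-1/2}a^\top h_L .$$
We treat the head as the diagonal layer $\operatorname{diag}(a)$, whose singular values are the numbers $|a_j|$. This is stronger than clipping the head as a $1\times m$ matrix, which would constrain only its norm.

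Let $\Theta[\alpha,\beta]$ be the set of parameters whose singular values all lie in $[\alpha,\beta]$. The map $\mathrm{sc}_\alpha^\beta$ clips all singular values to this interval. It returns a nearest point of $\Theta[\alpha,\beta]$ in Frobenius norm (Kastner et al., 2026, Proposition 5.1). Ties may be broken arbitrarily.

**Assumption 3.1 (Activation).** The function $\phi$ is $C^3$, the derivatives $\phi',\phi'',\phi'''$ are bounded, and $\phi$ does not agree with a polynomial of degree at most two on any interval.

This covers tanh, sigmoid, softplus, GELU and SiLU.

**Assumption 3.2 (Inputs).** The input law $\mu$ is supported in $\mathbb B=\{x:\|x\|\le B\sqrt m\}$ and has covariance $\succeq I/B$. It satisfies the log-Sobolev inequality $\operatorname{Ent}_\mu(g^2)\le B\,\mathbb E_\mu\|\nabla g\|^2$ for all $g\in C^1(\mathbb R^d)$.

For suitable $B$, this covers the uniform laws on $[0,1]^d$ and on the sphere of radius $\sqrt d$, and their images under linear maps with singular values of constant order.

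**Loss.** A task consists of inputs $X=(x_1,\dots,x_n)$ and labels $y\in\{\pm1\}^n$. We use the logistic loss with the scalar output bias fitted exactly:
$$\mathcal L(\theta)=\min_{b\in\mathbb R}\frac1n\sum_{i=1}^n\log\big(1+e^{-y_i(f_\theta(x_i)+b)}\big).$$
Write $b(\theta)$ for the minimizer. If all labels agree, we take $b=\pm\infty$ and the task is trivially solved.

**Updates.** A task starts from some $\theta_0\in\Theta[1/c,c]$ and runs $N$ steps of
$$\theta_{t+1}=\mathrm{sc}_\alpha^\beta\big(\theta_t-\eta\nabla\mathcal L(\theta_t)\big),\qquad 0\le\alpha\le 1/c,\quad c\le\beta\le B. \tag{1}$$
This covers two schedules.

- **(S1)** SingularClip is applied after every step, so $[\alpha,\beta]=[1/c,c]$. Task boundaries need not be known. The case $c=1$ is training with orthogonal weights.
- **(S2)** SingularClip is applied once before each task. Within the task, spectral norms are only capped at the constant $B$, so $[\alpha,\beta]=[0,B]$.

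**Performance.** We measure the online margin error
$$\mathrm{Err}=\frac1{Nn}\sum_{t=0}^{N-1}\#\big\{i:\ y_i\big(f_{\theta_t}(x_i)+b(\theta_t)\big)\le1\big\}.$$
The average online training accuracy, which Kastner et al. use to measure plasticity, is at least $1-\mathrm{Err}$. We express the length of a task through the normalized time $T=\eta Nm/n$.

## 4 Theoretical Analysis of SingularClip

Assumptions 3.1 and 3.2 are in force unless stated otherwise. The constant $C$ depends only on $L$, $B$ and $\phi$.

### 4.1 Fresh Inputs

**Theorem 4.1.** *Fix any $\theta_0\in\Theta[1/c,c]$, a step size $\eta\le1/(Cm)$ and a number of steps $N$. With probability at least $1-3e^{-n}$ over $X\sim\mu^n$, for every labelling $y\in\{\pm1\}^n$, the iteration (1) satisfies*
$$\mathrm{Err}\le C\left[\frac1{\sqrt T}+\Big(\frac{Tn\log^2m}{m^2}\Big)^{1/4}+\Big(\frac{m\log^3m}{n}\Big)^{1/4}\right].$$

The bound depends on $\theta_0$ only through the range of its singular values. It is the same for freshly drawn orthogonal matrices as for weights left by any number of earlier tasks.

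**Corollary 4.2.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending also on $L,B,\phi$, with the following property. Suppose that*
$$C_\delta\,m\log^3m\le n\le \frac{m^2}{C_\delta\log^2m}. \tag{2}$$
*Start in $\Theta[1/c,c]$ and run (S1) or (S2), with $\eta=1/(Cm)$ and a suitable $N=O(n/\delta^2)$ steps per task. For task $k$, an adversary who knows the past chooses a law $\mu_k$ satisfying Assumption 3.2, observes a fresh sample from $\mu_k^n$, and then chooses its labels.*

*For every $k$, conditionally on the past, $\mathrm{Err}_k\le\delta$ with probability at least $1-3e^{-n}$. Almost surely,*
$$\limsup_{k\to\infty}\frac1k\sum_{j\le k}\mathrm{Err}_j\le\delta+3e^{-n}.$$

The width does not depend on the number of tasks. The weights move little within one task, but nothing ties them to their initialization over the stream.

### 4.2 Reused Inputs

Random-label benchmarks reuse their inputs, so the weights are not independent of the sample. The next theorem holds for all clipped weights simultaneously.

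**Theorem 4.3.** *Fix $H\ge1$, $\eta\le1/(Cm)$ and $N$. With probability at least $1-2e^{-n}$ over $X\sim\mu^n$, the following holds for every $\theta_0\in\Theta[1/c,c]$. For all but an $e^{-m}$ fraction of labellings $y$, if $\mathcal L(\theta_0)\le H$, then*
$$\mathrm{Err}\le C\left[\sqrt{\frac HT}+\Big(\frac{HTn\log^2m}{m^2}\Big)^{1/4}+\Big(\frac{m\log^3m}{n}\Big)^{1/4}\right].$$

The history of a clipped network can therefore weaken the guarantee only through the initial loss, which is at most $\log2$ plus the average size of the logits. We do not prove that clipping alone keeps the logits moderate on reused inputs. Redrawing the signs of the head does.

**Corollary 4.4.** *Assume (2), with a larger $C_\delta$. Draw $X\sim\mu^n$ once, and give each task independent uniform labels on $X$. Start in $\Theta[1/c,c]$ and run (S1) or (S2), with $\eta=1/(Cm)$ and a suitable $N=O(n/\delta^3)$. Before each task, multiply each $a_j$ by an independent random sign. With probability at least $1-2e^{-n}$ over $X$, every task $k$ satisfies $\mathbb E[\mathrm{Err}_k\mid X,\text{ past}]\le\delta$.*

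### 4.3 On the Hypotheses

Call a task *balanced* if half of its labels are $+1$.

**Proposition 4.5.**

1. *Upper clipping is not enough.* Let $\phi=\tanh$ and $L=4$, with $d=m$ even. For any $n,N,\eta$, there are invertible weights with all singular values at most $1$, and at least half of those in each layer equal to $1$, from which (1) with $\alpha=0$ has $\mathrm{Err}\ge1/2$ on every balanced task with inputs in $\mathbb B$.
2. *The theorems fail for ReLU.* Let $L=2$ and $d=m$, and let $\mu$ be uniform on $[0,1]^m$. There is $\theta_0\in\Theta[1,1]$ from which, almost surely, $\mathrm{Err}\ge1/2$ for every balanced labelling.
3. *The range of $n$ is nearly maximal.* Let $n\ge Cm^2\log m$, take any inputs in $\mathbb B$, and draw uniform labels. With probability at least $1-e^{-n/16}$, every trajectory in $\Theta[0,B]$ has $\mathrm{Err}\ge1/4$.

In part 1, every layer has spectral norm $1$ and stable rank at least $m/2$. Neither norm control nor a stable rank proportional to the width can replace the lower clip.

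## 5 Plasticity via Rotations

Rotating a weight matrix preserves its singular values, so clipping never forbids it. Write $z=z_L$ and $u=a\odot\phi'(z)$. If $\Omega$ is skew-symmetric, replacing $W_L$ by $e^{s\Omega}W_L$ changes the output, at $s=0$, at rate $\psi_{\theta,\Omega}(x)/\sqrt m$, where
$$\psi_{\theta,\Omega}(x)=u(x)^\top\Omega\, z(x).$$
We show that near any clipped network there is a rotation that moves almost every sample towards its label. A clipped gradient step minimizes a quadratic model of the loss over the allowed set, so it gains at least as much in that model as the rotation does.

The rotation is a signed sum of the matrices $u_iz_i^\top-z_iu_i^\top$, after centering. The contribution of a sample to its own output dominates the interference from the others when $n\ll m^2$, provided that $u$ and $z$ fluctuate and are not proportional. The lower clip guarantees this. It carries variance through the linear layers, and the Poincaré inequality carries it through the activations.

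The main difficulty is that the rotation must keep working when the weights move in a way that depends on the data. A union bound over all weights costs $e^{O(m^2\log m)}$. Combined with plain Lipschitz concentration, it gives an error $\sqrt{\log m}$ times *larger* than the signal.

We overcome this by showing that the vectors obtained by backpropagating $\psi$ are spread over many coordinates and directions, however the layers are aligned. A small change of weights then changes $\psi$ by a function whose gradient is small near typical inputs. Isoperimetry places the actual sample near a typical one for all weights at once, which brings the error below the signal.

## 6 Related Work

Besides SingularClip, Chung et al. (2024) maintain plasticity by regularizing towards orthogonal weights. Rosseau et al. (2026) propose layerwise isometry as a surrogate for an isotropic tangent kernel, and verify the connection exactly for orthogonal linear networks. Joudaki et al. (2026) identify invariant manifolds that trap gradient descent. Wang et al. (2026) give examples in which the ranks of the representation and of the tangent kernel fail to predict trainability. Theorem 4.1 gives a setting in which a test that looks only at the weights does certify it.

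The closest technical work concerns memorization. Bombari et al. (2022) bound the tangent kernel of deep smooth networks at Gaussian initialization when $n\log^8n\ll m^2$. They deduce convergence to zero loss from an initialization with a duplicated layer and an inflated head. We borrow their idea of centering both factors of a layer's gradient and applying Lipschitz concentration. Soltanolkotabi et al. (2019) allow deterministic well-conditioned weights with one hidden layer, and prove convergence near a planted solution. Nguyen & Mondelli (2020) give spectral conditions for deep networks with a layer of width at least $n$. Daniely (2020) memorizes random labels with one gradient step from a random orthogonal two-layer initialization, and our signed sum is of the same type. We obtain approximate fitting only. In exchange, we allow arbitrary clipped weights at any fixed depth, including weights that depend on the sample.

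Lower-bounding the logistic gradient with a separating direction follows Nitanda et al. (2019) and Ji & Telgarsky (2020). Combining isoperimetry with a net over parameters follows Bubeck & Sellke (2021). Comparing a sample with a nearby typical one is the blowing-up method (Marton, 1986).

## 7 Conclusion

For smooth networks of fixed depth on fresh high-dimensional inputs, a two-sided bound on the spectrum is enough to keep fitting new binary tasks, at sample sizes close to the number of weights.

Our constants are not explicit, and we do not track their dependence on depth. We treat full-batch training accuracy, without normalization layers. We also require at least a cap on spectral norms within a task, so clipping only between tasks is covered only on runs where that cap is never exceeded. Removing the cap, and removing the condition on the initial loss in Theorem 4.3, remain open.

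# Appendices

- Appendix A fixes notation and states the standard facts that we use.
- Appendix B proves four auxiliary results.
- Appendix C proves the main theorems and their corollaries.
- Appendix D proves Proposition 4.5.

## A Preliminaries

**Notation.** Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $L,B,\phi$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\theta\|_F$ is the Euclidean norm of all parameters. We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$, and $\Theta$ for the convex set $\Theta[0,B]$. Expectations of functions of $x$ are taken under $\mu$.

**Concentration.** Assumption 3.2 has the following standard consequences (Ledoux, 2001, Chapters 1 and 5).

- **(F1)** $\operatorname{Var}_\mu g\lesssim\mathbb E\|\nabla g\|^2$ for $g\in C^1$.
- **(F2)** For every $n$, a $1$-Lipschitz function $g$ on $\mathbb B^n$ satisfies $\mu^n(|g-\mathbb Eg|>t)\le2e^{-t^2/O(1)}$.
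- **(F3)** If $\mu^n(\mathcal G)\ge1/2$ and $t\ge1$, then with probability at least $1-e^{-t}$ over $X\sim\mu^n$ there is $X'\in\mathcal G$ with $\sum_i\|x_i-x_i'\|^2\lesssim t$.

We also use the analogue of (F3) on the cube.

- **(F4)** If $\mathcal Y$ contains at least half of $\{\pm1\}^n$ and $t\ge1$, then all but an $e^{-t}$ fraction of the cube is within Hamming distance $O(\sqrt{nt})$ of $\mathcal Y$.

Any subset of a ball of radius $r$ in $\mathbb R^k$ contains an $s$-net of itself with at most $(1+2r/s)^k$ points. For this bound and Bernstein's inequality, see Vershynin (2018).

**Basic bounds.** Let $\theta\in\Theta$ and $x\in\mathbb B$. By induction on $l$, the vectors $z_l$, $h_l$ and $u$ have norm $O(\sqrt m)$. They are $O(1)$-Lipschitz in $x$ and $O(\sqrt m)$-Lipschitz in $\theta$. By (F1) and (F2), their covariance matrices have norm $O(1)$, and their centered marginals along unit vectors are $O(1)$-sub-Gaussian. If $\|\Omega\|=O(1)$, then $\psi_{\theta,\Omega}$ is $O(\sqrt m)$-Lipschitz on $\mathbb B$.

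## B Auxiliary Results

### B.1 Variance Propagation

We first show that no alignment of well-conditioned layers can remove the nonlinearity. Let $\Theta_\epsilon$ be the set of points of $\Theta$ within Frobenius distance $\epsilon\sqrt m$ of $\Theta[1/c,c]$.

**Lemma B.1.** *There is a constant $\epsilon_0\in(0,1)$ such that every network in $\Theta_{\epsilon_0}$ satisfies*
$$\operatorname{tr}\operatorname{Cov}(z)\gtrsim m,\qquad \inf_{\lambda\in\mathbb R}\operatorname{tr}\operatorname{Cov}(u-\lambda z)\gtrsim m .$$

*Proof.* **1. One neuron.** Fix $A,v>0$. Consider the laws of real random variables $Z$ such that

- $|\mathbb EZ|\le A$ and $\operatorname{Var}Z\ge v$;
- $\mathbb P(|Z-\mathbb EZ|>t)\le2e^{-t^2/A}$ for all $t\ge0$;
- $\operatorname{Var}g(Z)\le A\,\mathbb Eg'(Z)^2$ whenever $g$ and $g'$ are bounded and continuous.

The tail bound gives tightness and uniform integrability of $Z^2$, so all three conditions pass to weak limits. This family of laws is therefore weakly compact. The two functionals
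$$\operatorname{Var}\phi(Z),\qquad \inf_\lambda\operatorname{Var}\big(\phi'(Z)-\lambda Z\big)=\operatorname{Var}\phi'(Z)-\frac{\operatorname{Cov}(\phi'(Z),Z)^2}{\operatorname{Var}Z}$$
are continuous on it.

The support of each law is a nondegenerate interval, since a smooth step across a gap would violate the third condition. By Assumption 3.1, $\phi$ is not constant and $\phi'$ is not affine on that interval. Both functionals are thus positive, and by compactness they are at least some $v'(A,v,\phi)>0$.

**2. Activations.** Suppose that $\operatorname{tr}\operatorname{Cov}(z_l)\gtrsim m$. Each coordinate has variance $O(1)$, so a constant fraction of the coordinates have variance $\gtrsim1$. Since $\|\mathbb Ez_l\|^2\lesssim m$, at least half of these have mean $O(1)$. Call this set $J_l$. By (F1) and (F2), Step 1 applies to every coordinate in $J_l$. Hence $\operatorname{tr}\operatorname{Cov}(h_l)\gtrsim m$.

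**3. Linear layers.** Write $W_{l+1}=W^0+\Delta$, where $W^0$ has singular values in $[1/c,c]$ and $\|\Delta\|_F\le\epsilon_0\sqrt m$. With $\Sigma=\operatorname{Cov}(h_l)$,
$$\sqrt{\operatorname{tr}\operatorname{Cov}(z_{l+1})}=\|W_{l+1}\Sigma^{1/2}\|_F\ge\|W^0\Sigma^{1/2}\|_F-O(\epsilon_0\sqrt m).$$
For $l=0$, the first term on the right is at least $\|W^0\|_F/\sqrt B\gtrsim\sqrt m$. For $l\ge1$, it is at least $\sqrt{\operatorname{tr}\Sigma}/c$. For small $\epsilon_0$, induction gives $\operatorname{tr}\operatorname{Cov}(z_l)\gtrsim m$ for all $l$.

**4. Head.** All but $4c^2\epsilon_0^2m$ indices satisfy $|a_j|\ge1/(2c)$. For small $\epsilon_0$, these include half of $J_L$. For each such index, Step 1 gives
$$\operatorname{Var}(u_j-\lambda z_j)=a_j^2\operatorname{Var}\big(\phi'(z_j)-\lambda z_j/a_j\big)\gtrsim1,$$
where $z_j$ now denotes the $j$th coordinate of $z$. Summing over $j$ completes the proof. ∎

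### B.2 Construction of the Rotation

The gradient $\nabla_x\psi_{\theta,\Omega}=p_0$ is computed by the backward recursion
$$p_L=\Omega z,\qquad q_L=g_L\odot p_L+\Omega^\top u,\qquad p_{l-1}=W_l^\top q_l,\qquad q_l=g_l\odot p_l\quad(1\le l<L), \tag{3}$$
with gates $g_L=a\odot\phi''(z)$ and $g_l=\phi'(z_l)$ for $l<L$.

**Definition B.2.** A skew-symmetric matrix $\Omega$ is *$K$-diffuse* for a network $\vartheta$ if $\|\Omega\|\le K$ and the vectors (3), computed at $\vartheta$, satisfy
$$\mathbb E\|p_l\|_4^4\le Km,\qquad \|\mathbb E\,q_lq_l^\top\|_F^2\le Km\qquad(1\le l\le L).$$

The first inequality prevents concentration on a few neurons. The second prevents concentration on a few directions.

Fix $\vartheta\in\Theta_{\epsilon_0}$. Let $P$ be the orthogonal projector onto $\{\mathbb Eu,\mathbb Ez\}^\perp$, and set $\tilde u=Pu$ and $\tilde z=Pz$. Both vectors have mean zero. Define
$$M=\mathbb E\big[\tilde u\tilde z^\top-\tilde z\tilde u^\top\big],\qquad G(x)=\tilde u\tilde z^\top-\tilde z\tilde u^\top-M,\qquad \Omega_\vartheta(X,y)=\frac1{\sqrt{nm}}\sum_{j=1}^ny_jG(x_j).$$
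Finally, put $\Gamma_0=m^{3/2}/\sqrt n$.

**Lemma B.3.** *There is a constant $K$ with the following property. Let $m\le n\le m^2$, with $m$ larger than a constant, and let $\vartheta\in\Theta_{\epsilon_0}$. There is $\Gamma_\vartheta\ge\Gamma_0/K$ such that, for each fixed $y$, with probability at least $0.99$ over $X\sim\mu^n$:*

1. *$\Omega=\Omega_\vartheta(X,y)$ is $K$-diffuse for $\vartheta$;*
2. *$\operatorname{avg}_i|\psi_{\vartheta,\Omega}(x_i)-\Gamma_\vartheta y_i|\le K\sqrt m$;*
3. *$\sum_j(v^\top G(x_j)w)^2\le Km^2$ for all unit vectors $v,w$.*

*Proof.* For unit $v,w$, a product such as $(v^\top\tilde u)(w^\top\tilde z)$ is $O(1)$-sub-exponential. Hence $\|M\|\lesssim1$, $\|G\|_F\lesssim m$, and $v^\top Gw$ is centered and $O(1)$-sub-exponential. By independence,
$$\mathbb E_X(v^\top\Omega w)^4\lesssim\|v\|^4\|w\|^4/m^2\quad\text{for all fixed }v,w. \tag{4}$$
For any matrix $Q$, (F1) gives $\operatorname{Var}(\tilde u^\top Q\tilde z)\lesssim\mathbb E\|Q\tilde z\|^2+\mathbb E\|Q^\top\tilde u\|^2\lesssim\|Q\|_F^2$. Therefore
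$$\mathbb E\langle G,Q\rangle^2\lesssim\|Q\|_F^2. \tag{5}$$
Each quantity below is bounded either in expectation or with probability as close to one as we wish. Markov's inequality and a union bound then give the lemma for large $K$.

**1. Spectral norm.** Since $n\ge m$, Bernstein's inequality gives $\mathbb P(|v^\top\Omega w|>t)\le2e^{-tm/O(1)}$ for unit $v,w$ and $t\ge1$. A union bound over two $1/4$-nets of the sphere gives $\|\Omega\|\lesssim1$.

**2. Fourth moments.** Since $\Omega=P\Omega P=-\Omega^\top$, each $p_l$ and $q_l$ with $l\ge1$ has the form
$$R(x)\,\Omega\,\tilde z(x)+R'(x)\,\Omega\,\tilde u(x).$$
Here $R,R'$ are $m\times m$ matrices of norm $O(1)$ that do not depend on $\Omega$. By (4), for each fixed $x$, every coordinate has fourth moment $O(1)$. Thus $\mathbb E_X\mathbb E_x\|p_l\|_4^4\lesssim m$.

**3. Second-moment matrices.** We have $(v+v')(v+v')^\top\preceq2vv^\top+2v'v'^\top$, and the Frobenius norm is monotone on positive semidefinite matrices. It therefore suffices to treat $v(x)=R(x)\Omega w(x)$ with $w\in\{\tilde z,\tilde u\}$.

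Put $\Phi(F,F')=\mathbb E_x[(RFw)(RF'w)^\top]$ and $G_j=G(x_j)$. Then
$$\mathbb E_x\,vv^\top=\frac1m\mathbb E\Phi(G_1,G_1)+\frac1{nm}\sum_j\big(\Phi(G_j,G_j)-\mathbb E\Phi(G_j,G_j)\big)+\frac1{nm}\sum_{j\ne k}y_jy_k\Phi(G_j,G_k).$$
We show that each of the three terms has expected squared Frobenius norm $O(m)$.

For a unit vector $e$, we have $e^\top\mathbb E\Phi(G_1,G_1)e=\mathbb E_x\mathbb E_{G_1}(e^\top RG_1w)^2\lesssim m$. So the first term has spectral norm $O(1)$, and squared Frobenius norm $O(m)$.

For the second term,
$$\|\Phi(G_j,G_j)\|_F\le\operatorname{tr}\Phi(G_j,G_j)\lesssim\mathbb E_x\|G_jw\|^2\lesssim\|G_j\|_F^2\lesssim m^2 .$$
Its summands are independent and centered, so it contributes $O(m^2/n)=O(m)$.

In the third term, summands with different index sets $\{j,k\}$ are orthogonal in $L^2$. It therefore contributes at most $2m^{-2}\,\mathbb E\|\Phi(G_1,G_2)\|_F^2$. Let $Q_r(x)=R(x)^\top e_r\,w(x)^\top$. The $(r,s)$ entry of $\Phi(G_1,G_2)$ is $\langle G_1\otimes G_2,\ \mathbb E_x[Q_r\otimes Q_s]\rangle$. By (5) and independence, the second-moment operator of $G_1\otimes G_2$ has norm $O(1)$. With $x,x'$ independent, this gives
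$$\mathbb E\|\Phi(G_1,G_2)\|_F^2\lesssim\sum_{r,s}\big\|\mathbb E_x[Q_r\otimes Q_s]\big\|_F^2=\mathbb E_{x,x'}\Big[\operatorname{tr}\big(R(x)R(x')^\top\big)^2\,\langle w(x),w(x')\rangle^2\Big].$$
The right side is $\lesssim m^2\|\operatorname{Cov}(w)\|_F^2\lesssim m^3$. This proves item 1.

**4. Margins.** We have $\psi_{\vartheta,\Omega}(x_i)=\tilde u(x_i)^\top\Omega\,\tilde z(x_i)$. Conditionally on $x_i$, the terms of $\Omega$ with $j\ne i$ contribute a centered variable of variance $O(m)$. The term $j=i$ contributes
$$\frac{y_i}{\sqrt{nm}}\Big[\|\tilde u\|^2\|\tilde z\|^2-\langle\tilde u,\tilde z\rangle^2-\tilde u^\top M\tilde z\Big](x_i).$$
The quantities $\|\tilde u\|^2$, $\|\tilde z\|^2$ and $\langle\tilde u,\tilde z\rangle$ are $O(m)$, and by (F1) they have variance $O(m)$. Also $|\tilde u^\top M\tilde z|\lesssim m$. So the bracket is within $O(m^{3/2})$ in $L^1$ of
$$D=\mathbb E\|\tilde u\|^2\,\mathbb E\|\tilde z\|^2-\big(\mathbb E\langle\tilde u,\tilde z\rangle\big)^2=\mathbb E\|\tilde z\|^2\cdot\min_\lambda\mathbb E\|\tilde u-\lambda\tilde z\|^2 .$$

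The projector $P$ removes at most two directions, and so removes $O(1)$ from $\operatorname{tr}\operatorname{Cov}(z)$. By Lemma B.1, $\mathbb E\|\tilde z\|^2\gtrsim m$, and the minimizing $\lambda$ is therefore $O(1)$. For this $\lambda$, the projector also removes $O(1)$ from $\operatorname{tr}\operatorname{Cov}(u-\lambda z)$. Hence $D\gtrsim m^2$.

Take $\Gamma_\vartheta=D/\sqrt{nm}$. Then $\mathbb E|\psi_{\vartheta,\Omega}(x_i)-\Gamma_\vartheta y_i|\lesssim\sqrt m+m/\sqrt n\lesssim\sqrt m$, which proves item 2.

**5. Uniform second moments.** For unit $v$, the function $X\mapsto\big(\sum_j(v^\top\tilde u(x_j))^4\big)^{1/4}$ is $O(1)$-Lipschitz and has mean $O(n^{1/4})=O(\sqrt m)$. By (F2), it is $O(\sqrt m)$ simultaneously for all $v$ in a $1/2$-net of the sphere. It is a seminorm in $v$, so the bound extends to the whole sphere. The same holds for $\tilde z$. Item 3 now follows from
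$$(v^\top Gw)^2\lesssim(v^\top\tilde u)^4+(w^\top\tilde u)^4+(v^\top\tilde z)^4+(w^\top\tilde z)^4+1.\qquad∎$$

From now on $K$ is fixed, and *diffuse* means $K$-diffuse.

### B.3 Uniform Stability

Suppose that $m\le n\le m^2$ and $\sqrt n/m\le\epsilon\le\epsilon_0$. Define
$$\mathcal E=\sqrt{\epsilon\log m}+\Big(\frac{m\log^3m}{n}\Big)^{1/4}.$$
These conditions imply $1\le\epsilon\sqrt m$ and $\sqrt m\le\Gamma_0\mathcal E$.

Call $\theta,\vartheta\in\Theta$ *close* if $\|\theta-\vartheta\|_F\le3\epsilon\sqrt m$ and $\|\mathbb Ez_l^\theta-\mathbb Ez_l^\vartheta\|\le1$ for all $l$. The second condition is needed because a rank-one change of a matrix can shift every preactivation by a constant.

**Lemma B.4.** *With probability at least $1-e^{-n}$ over $X\sim\mu^n$, the following holds for every close pair $\theta,\vartheta$ and every $\Omega$ that is diffuse for $\vartheta$. The function $\chi=\psi_{\theta,\Omega}-\psi_{\vartheta,\Omega}$ satisfies*
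$$\operatorname{avg}_i|\chi(x_i)-\mathbb E\chi|\lesssim\Gamma_0\,\mathcal E .$$

*Proof.* First fix one such triple $(\theta,\vartheta,\Omega)$, and let $\Delta_l=W_l^\theta-W_l^\vartheta$.

**1. Forward pass.** We have $z_l^\theta-z_l^\vartheta=W_l^\theta(h_{l-1}^\theta-h_{l-1}^\vartheta)+\Delta_lh_{l-1}^\vartheta$. The trace of its covariance is $\lesssim\mathbb E\|h_{l-1}^\theta-h_{l-1}^\vartheta\|^2+\|\Delta_l\|_F^2$, and its mean has norm at most $1$. By induction on $l$, the function
$$\rho_0(x)=\|a^\theta-a^\vartheta\|+\sum_l\|z_l^\theta(x)-z_l^\vartheta(x)\|$$
satisfies $\mathbb E\rho_0^2\lesssim\epsilon^2m$.

**2. Backward pass.** Let $x,\xi\in\mathbb B$ and $\rho=\rho_0(x)+\|\xi-x\|$. We compare the recursion (3) for $\theta$ at $\xi$, written with primes, with the recursion for $\vartheta$ at $x$.

The vectors $z$, $u$ and $g_l$ each change by $O(\rho)$ in Euclidean norm. The gates have bounded entries, so $\|g_l'-g_l\|_4\lesssim\sqrt\rho$. Hölder's inequality and the triangle inequality give
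$$\|g_l'\odot p_l'-g_l\odot p_l\|\lesssim\|p_l'-p_l\|+\sqrt\rho\,\|p_l\|_4,\qquad \|p_{l-1}'-p_{l-1}\|\lesssim\|q_l'-q_l\|+\|\Delta_l^\top q_l\| .$$
The vectors $\Omega z$ and $\Omega^\top u$ change by $O(\rho)$, which is $O(m^{1/4}\sqrt\rho)$ because $\rho\lesssim\sqrt m$.

Put $S(x)=m^{1/4}+\sum_{l\ge1}\|p_l(x)\|_4$. Iterating the two inequalities gives
$$\|\nabla\psi_{\theta,\Omega}(\xi)-\nabla\psi_{\vartheta,\Omega}(x)\|\lesssim S(x)\sqrt\rho+\sum_l\|\Delta_l^\top q_l(x)\| .$$
The case $\theta=\vartheta$ of this estimate bounds $\|\nabla\psi_{\vartheta,\Omega}(\xi)-\nabla\psi_{\vartheta,\Omega}(x)\|$. Combining the two,
$$\|\nabla\chi(\xi)\|\lesssim U(x)+S(x)\|\xi-x\|^{1/2},\qquad U=S\sqrt{\rho_0}+\sum_l\|\Delta_l^\top q_l\|. \tag{6}$$
Since $\Omega$ is diffuse, $\mathbb ES^4\lesssim m$ and
$$\mathbb EU^2\lesssim\sqrt{\mathbb ES^4\;\mathbb E\rho_0^2}+\sum_l\|\Delta_l\|\,\|\Delta_l\|_F\,\|\mathbb Eq_lq_l^\top\|_F\lesssim\epsilon m .$$

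**3. A nearby typical sample.** By (F1), $\operatorname{Var}\chi\lesssim m$. By Markov's inequality, a sample $X'\sim\mu^n$ satisfies
$$\operatorname{avg}_i|\chi(x_i')-\mathbb E\chi|\lesssim\sqrt m,\qquad\operatorname{avg}_iU(x_i')^2\lesssim\epsilon m,\qquad\operatorname{avg}_iS(x_i')^4\lesssim m$$
with probability at least $1/2$.

Apply (F3) with $t=C_1m^2\log m$, where $C_1$ is chosen in Step 4. With probability at least $1-e^{-t}$, there is such an $X'$ for which the distances $s_i=\|x_i-x_i'\|$ satisfy
$$\bar s:=(\operatorname{avg}_is_i^2)^{1/2}\lesssim m\sqrt{\log m/n}.$$
Integrate (6) along the segment from $x_i'$ to $x_i$, taking $x=x_i'$. Hölder's inequality gives
$$\operatorname{avg}_i|\chi(x_i)-\chi(x_i')|\lesssim\operatorname{avg}_i\big[U(x_i')s_i+S(x_i')s_i^{3/2}\big]\lesssim\sqrt{\epsilon m}\,\bar s+m^{1/4}\bar s^{3/2}\lesssim\Gamma_0\mathcal E .$$
This proves the bound for the fixed triple.

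**4. All triples.** The admissible triples form a set that does not depend on $X$. It lies in a ball of radius $O(\sqrt m)$ in dimension $O(m^2)$, so it contains a $1/m$-net with $e^{O(m^2\log m)}$ points. Choose $C_1$ so that the union bound over this net has total failure probability at most $e^{-n}$. For each $x\in\mathbb B$, the value $\chi(x)$ is $O(m)$-Lipschitz in the triple. Passing to the net therefore costs only $O(1)$. ∎

### B.4 Descent with Clipping

Call $\theta$ *$\delta$-separable* on $(X,y)$ if there are a skew-symmetric $\Omega$ with $\|\Omega\|\le K$, a number $\Gamma\ge\Gamma_0/K$ and a number $\nu\in\mathbb R$ such that
$$\operatorname{avg}_i|\psi_{\theta,\Omega}(x_i)-\nu-\Gamma y_i|\le\delta\,\Gamma .$$

**Lemma B.5.** *Let $\theta_0\in\Theta[1/c,c]$, $\eta\le1/(Cm)$, $\mathcal L(\theta_0)\le H$ and $\epsilon=2\sqrt{HTn}/m$. Suppose that every $\theta\in\Theta$ with $\|\theta-\theta_0\|_F\le\epsilon\sqrt m$ is $\delta$-separable. Then $\mathrm{Err}\lesssim\delta+\sqrt{H/T}$.*

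*Proof.* We may assume that both labels occur. Then $b(\theta)$ is unique, and it is $C^1$ by the implicit function theorem. With $\omega_i=\big(1+e^{y_i(f_\theta(x_i)+b(\theta))}\big)^{-1}\in[0,1]$,
$$\operatorname{avg}_iy_i\omega_i=0,\qquad\nabla\mathcal L(\theta)=-\operatorname{avg}_iy_i\omega_i\nabla_\theta f_\theta(x_i). \tag{7}$$

**1. Smoothness.** Differentiate along a unit-speed segment in $\Theta$. Since $\|\dot z_l\odot\dot z_l\|\le\|\dot z_l\|^2$, induction gives $\|\dot h_l\|\lesssim\sqrt m$ and $\|\ddot h_l\|\lesssim m$. Hence $|\dot f|\lesssim\sqrt m$ and $|\ddot f|\lesssim m$.

With the bias frozen at $b(\theta)$, the loss therefore has second derivative $O(m)$. Refitting the bias can only lower the loss. For large $C$ and all $\theta,\theta'\in\Theta$,
$$\mathcal L(\theta')\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+\tfrac1{4\eta}\|\theta'-\theta\|_F^2 .$$

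**2. Distance travelled.** Since $\mathrm{sc}_\alpha^\beta$ returns a nearest point, $\theta_{t+1}$ minimizes
$$F_t(\theta')=\langle\nabla\mathcal L(\theta_t),\theta'-\theta_t\rangle+\tfrac1{2\eta}\|\theta'-\theta_t\|_F^2$$
over $\Theta[\alpha,\beta]$. Put $\gamma_t=-F_t(\theta_{t+1})$. This is nonnegative because $\theta_t$ is feasible. By Step 1,
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\gamma_t-\tfrac1{4\eta}\|\theta_{t+1}-\theta_t\|_F^2 .$$
Summing gives $\sum_t\gamma_t\le H$. Together with Cauchy–Schwarz, it also gives $\|\theta_t-\theta_0\|_F\le\sqrt{4\eta NH}=\epsilon\sqrt m$ for $t\le N$. Every iterate is therefore $\delta$-separable.

**3. Progress per step.** Take $\Omega,\Gamma,\nu$ for $\theta_t$, and let $\bar\omega_t=\operatorname{avg}_i\omega_i$. By (7), the constant $\nu$ cancels, and
$$-\langle\nabla_{W_L}\mathcal L(\theta_t),\Omega W_L\rangle=m^{-1/2}\operatorname{avg}_iy_i\omega_i\psi_{\theta_t,\Omega}(x_i)\ge m^{-1/2}\,\Gamma(\bar\omega_t-\delta).$$

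Let $\theta(s)$ be $\theta_t$ with $W_L$ replaced by $e^{s\Omega}W_L$. It is feasible for every $s\ge0$. Since $\Omega$ is skew-symmetric, $\|e^{s\Omega}-I\|\le Ks$ and $\|e^{s\Omega}-I-s\Omega\|\le K^2s^2/2$. Both $\|W_L\|_F$ and $\|\nabla\mathcal L\|_F$ are $O(\sqrt m)$, and $\eta\le1$. Hence
$$F_t(\theta(s))\le-s\,m^{-1/2}\Gamma(\bar\omega_t-\delta)+O(s^2m/\eta).$$
Optimizing over $s\ge0$ gives
$$\gamma_t\gtrsim\frac{\eta\Gamma^2}{m^2}(\bar\omega_t-\delta)_+^2\gtrsim\frac{\eta m}{n}(\bar\omega_t-\delta)_+^2 .$$

Thus $\frac1N\sum_t(\bar\omega_t-\delta)_+^2\lesssim H/T$. A sample with margin at most $1$ has $\omega_i\ge1/(1+e)$, so $\mathrm{Err}\le\frac{1+e}N\sum_t\bar\omega_t$. Cauchy–Schwarz completes the proof. ∎

## C Proofs of the Main Results

### C.1 Common Reductions

For Theorem 4.1, we first bound the initial loss. The function $f_{\theta_0}$ is $O(1)$-Lipschitz in $x$. Hence $\operatorname{avg}_i|f_{\theta_0}(x_i)-\mathbb Ef_{\theta_0}|$ has mean $O(1)$ and is $O(n^{-1/2})$-Lipschitz in $X$. Apply (F2) and take $b=-\mathbb Ef_{\theta_0}$. With probability at least $1-e^{-n}$, we obtain $\mathcal L(\theta_0)\le H$ for every $y$, where $H\ge1$ is a constant. For Theorem 4.3, $H$ is given.

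In both cases, put $\epsilon=2\sqrt{HTn}/m$. Since $\mathrm{Err}\le1$ and $C$ may be large, we may assume that each of the three terms in the claimed bound is below a small constant. It follows that $T\ge1$, that $m$ is large, and that
$$m\log^3m\le n\le m^2,\qquad\sqrt n/m\le\epsilon\le\epsilon_0 .$$

Let $\mathcal N(\theta_0)=\{\theta\in\Theta:\|\theta-\theta_0\|_F\le\epsilon\sqrt m\}$. By Lemma B.5, it suffices to show that every point of $\mathcal N(\theta_0)$ is $O(\mathcal E)$-separable.

**Reference networks.** Fix a $1/m$-net $\mathcal V\subset\Theta_{\epsilon_0}$ with $\log|\mathcal V|\lesssim m^2\log m$. As $\theta$ ranges over $\mathcal N(\theta_0)$, the vector $(\mathbb Ez_1^\theta,\dots,\mathbb Ez_L^\theta)$ stays in a ball of radius $O(\sqrt m)$ in $\mathbb R^{Lm}$.

Choose a $1/2$-net of these vectors. For each net point, choose a preimage in $\mathcal N(\theta_0)$, and replace it by a point of $\mathcal V$ within distance $1/m$. The replacement moves the means by $O(m^{-1/2})$. We obtain a set $\mathcal R(\theta_0)\subset\mathcal V$ with
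$$\log|\mathcal R(\theta_0)|\lesssim m\log m,$$
such that every $\theta\in\mathcal N(\theta_0)$ is close to some $\vartheta\in\mathcal R(\theta_0)$.

We now work on the event of Lemma B.4 and take $\nu=\mathbb E\chi$. By the triangle inequality, both theorems reduce to the following statement about $(X,y)$.

> **(★)** For each $\vartheta\in\mathcal R(\theta_0)$ there is an $\Omega$, diffuse for $\vartheta$, with $\operatorname{avg}_i|\psi_{\vartheta,\Omega}(x_i)-\Gamma_\vartheta y_i|\lesssim\Gamma_\vartheta\,\mathcal E$.

### C.2 Proof of Theorem 4.1

For each pair $(\vartheta,y)\in\mathcal R(\theta_0)\times\{\pm1\}^n$, let $\mathcal G_{\vartheta,y}$ be the set of samples that satisfy the conclusions of Lemma B.3. There are $e^{O(n)}$ pairs, and these sets do not depend on $X$.

Apply (F3) with $t$ a large constant multiple of $n$. With probability at least $1-e^{-n}$, every pair has a sample $X'\in\mathcal G_{\vartheta,y}$ with $\operatorname{avg}_i\|x_i-x_i'\|\lesssim1$.

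Take $\Omega=\Omega_\vartheta(X',y)$. It is diffuse for $\vartheta$, and $\psi_{\vartheta,\Omega}$ is $O(\sqrt m)$-Lipschitz. By item 2 of Lemma B.3,
$$\operatorname{avg}_i|\psi_{\vartheta,\Omega}(x_i)-\Gamma_\vartheta y_i|\lesssim\sqrt m\lesssim\Gamma_\vartheta\mathcal E .$$
This proves (★) for every $y$. We have used three events, each of which fails with probability at most $e^{-n}$. ∎

### C.3 Proof of Theorem 4.3

**1. One typical sample per reference.** For $\vartheta\in\mathcal V$, let $\mathcal G_\vartheta$ be the set of samples that satisfy the conclusions of Lemma B.3 for at least three quarters of all labellings. By Fubini's theorem and Markov's inequality, $\mu^n(\mathcal G_\vartheta)\ge0.96$.

Apply (F3) with $t=n+\log|\mathcal V|$. With probability at least $1-e^{-n}$, every $\vartheta\in\mathcal V$ has a sample $X'\in\mathcal G_\vartheta$ with
$$\operatorname{avg}_i\|x_i-x_i'\|\lesssim m\sqrt{\log m/n}.$$
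Neither this event nor that of Lemma B.4 depends on $\theta_0$. Fix $X$ in both events, and fix such an $X'$ for each $\vartheta$. These choices do not depend on the labels.

**2. Half of the labellings.** Let $y$ be uniform and $\Omega=\Omega_\vartheta(X',y)$. By item 3 of Lemma B.3, for fixed $v,w$,
$$\mathbb E_y(v^\top\Omega w)^2=\frac1{nm}\sum_j\big(v^\top G(x_j')w\big)^2\lesssim\frac mn\|v\|^2\|w\|^2 .$$
Apply this to the two terms of
$$\psi_{\vartheta,\Omega}(x_i)-\psi_{\vartheta,\Omega}(x_i')=\big(u(x_i)-u(x_i')\big)^\top\Omega\,z(x_i)+u(x_i')^\top\Omega\big(z(x_i)-z(x_i')\big).$$
This gives
$$\mathbb E_y\operatorname{avg}_i\big|\psi_{\vartheta,\Omega}(x_i)-\psi_{\vartheta,\Omega}(x_i')\big|\lesssim\sqrt{\frac mn}\cdot\sqrt m\cdot m\sqrt{\frac{\log m}n}=\Gamma_0\sqrt{\frac{m\log m}{n}}\le\Gamma_0\mathcal E .$$
Combine Markov's inequality with items 1 and 2 of Lemma B.3. We obtain a set $\mathcal Y_\vartheta$, containing at least half of the labellings, on which $\Omega$ is diffuse and the inequality in (★) holds for this $\vartheta$.

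**3. Almost all labellings.** Now let $\theta_0\in\Theta[1/c,c]$ be arbitrary. Apply (F4) with $t=m+\log|\mathcal R(\theta_0)|$. For all but an $e^{-m}$ fraction of labellings $y$, every $\vartheta\in\mathcal R(\theta_0)$ has some $y'\in\mathcal Y_\vartheta$ that differs from $y$ in $O(\sqrt{nm\log m})$ places.

Use the matrix $\Omega_\vartheta(X',y')$. Replacing $y'$ by $y$ in the inequality of (★) adds $O\big(\Gamma_\vartheta\sqrt{m\log m/n}\big)=O(\Gamma_\vartheta\mathcal E)$. This proves (★). ∎

### C.4 Proofs of the Corollaries

*Proof of Corollary 4.2.* Under either schedule, every task starts in $\Theta[1/c,c]$, at a point determined by the past. Choose $N=O(n/\delta^2)$ so that $T$ lies between $(3C/\delta)^2$ and twice this value. For large $C_\delta$, condition (2) makes the bound in Theorem 4.1 at most $\delta$. Applying the theorem conditionally on the past gives the first claim. The second follows from the strong law for bounded martingale differences. ∎

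*Proof of Corollary 4.4.* Changing signs preserves $\Theta[1/c,c]$. Over the new signs,
$$\mathbb Ef_{\theta_0}(x_i)^2=\|a\odot h_L(x_i)\|^2/m\lesssim1 .$$
For every labelling, $\mathcal L(\theta_0)\le\log2+\operatorname{avg}_i|f_{\theta_0}(x_i)|$. By Markov's inequality, there is $H=O(1/\delta)$ such that $\mathcal L(\theta_0)\le H$ with conditional probability at least $1-\delta/3$.

Take $T$ to be a large constant multiple of $H/\delta^2$. For large $C_\delta$, condition (2) makes the bound in Theorem 4.3 at most $\delta/3$. It also forces $e^{-m}\le\delta/3$. The new labels are independent of $\theta_0$. On the event of Theorem 4.3, the conditional expected error is therefore at most $\delta$. ∎

## D Proof of Proposition 4.5

Suppose that $|f_\theta|\le1$ on the sample. Then no bias gives margin greater than $1$ to two samples with opposite labels. On a balanced task, the margin error is then at least $1/2$.

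**Part 1.** Let $\Pi$ be a coordinate projector of rank $m/2$. Set $a=\mathbf 1$ and
$$W_1=W_3=\Pi+s(I-\Pi),\qquad W_2=W_4=(I-\Pi)+s\Pi .$$
At $s=0$ we have $h_2=h_3=h_4=0$. Hence $f=0$, and its gradients in $W_3$, $W_4$ and $a$ vanish. Also $\nabla_{z_2}f=m^{-1/2}\Pi(I-\Pi)a=0$, so its gradients in $W_1$ and $W_2$ vanish. This network is a fixed point on every task.

The map $\mathrm{sc}_0^\beta$ is the projection onto a convex set, so the update is jointly continuous in $(\theta,X)$. The set $\mathbb B^n$ is compact, and there are finitely many labellings. For small $s>0$, we therefore have $|f_{\theta_t}|\le1$ on $\mathbb B$ for all $t<N$ and all balanced tasks.

**Part 2.** Take $W_1=I$, $W_2=-I$ and $a=\mathbf 1$. Almost surely, all coordinates of $z_2(x_i)=-x_i$ are negative. The output and its gradient vanish on the sample, and clipping does not change the weights.

**Part 3.** The function $f_\theta$ is $O(\sqrt m)$-Lipschitz in $\theta$. So there are $e^{O(m^2\log m)}$ functions that approximate every $f_\theta$ with $\theta\in\Theta$ to within $1$ on $\mathbb B$. Thresholding each of them produces at most $n+1$ sign patterns on the sample.

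If some $(\theta,b)$ has margin error below $1/4$, then one of these patterns agrees with $y$ in more than $3n/4$ places. By Hoeffding's inequality, each pattern does so with probability at most $e^{-n/8}$. For $n\ge Cm^2\log m$, the union bound is at most $e^{-n/16}$. ∎
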